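# A Label-Free Technique for Multiple-Source Adaptation with Optimal Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm for multiple-source adaptation (MSA) that uses no labeled data, and we determine the price of doing without labels. Given $p$ predictors, each with loss at most $\epsilon$ on its own domain, the discriminative technique of Cortes, Mohri, Suresh and Zhang guarantees a loss of $p\epsilon$ times several worst-case divergences. Its algorithm selects a parameter using labels. Our algorithm makes one pass over unlabeled data. For the squared loss, its leading term is $(1+\kappa)^2\epsilon$, where $\kappa\ge1$ measures the error of the domain classifier. For the cross-entropy loss, it is $\epsilon\log_2p$, and the classifier's error enters additively. Both leading terms are optimal for large $p$, constants included. The worst-case divergences can also be replaced by the excess log-loss of the classifier. For the squared loss with known marginals, we find the optimal factor for every $p$: it is $4p^2/(p+2)^2$ for $p\ge6$.

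## 1. Introduction

A trained model is often easier to obtain than the labels used to train it. Suppose that several such models are available, each accurate on its own population, together with unlabeled data from these populations. How well can one predict on an unknown mixture of the populations? How much is lost by never seeing a label?

This is the *multiple-source adaptation (MSA) problem* of Mansour, Mohri and Rostamizadeh (2008, 2009). They showed that if each of $p$ source predictors has loss at most $\epsilon$ on its domain, then some distribution-weighted combination has loss essentially $\epsilon$ on every mixture. Hoffman, Mohri and Zhang (2018) proposed a difference-of-convex (DC) program for the parameter $z$ of that combination. Cortes, Mohri, Suresh and Zhang (2020) replaced density estimates by a domain classifier. Their main theorem bounds the loss of the resulting solution, DMSA, when the classifier is trained by conditional Maxent.

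That theorem has three limitations. Its bound grows linearly in $p$. It is infinite as soon as one input is possible in one domain and impossible in another. Finally, it only asserts that a good $z$ exists. The DC program used to search for $z$ is non-convex, and its objective depends on the labels, which the scenario excludes.

**Main contributions.** Section 3 introduces an algorithm, UMSA, that needs only the source predictors, a domain classifier and unlabeled data. Section 4 gives its finite-sample guarantees, and Section 5 gives lower bounds for all label-free learners.

- For the squared loss, the factor multiplying $\epsilon$ is $(1+\kappa)^2$. It does not depend on $p$ and equals $4$ for an exact classifier. For every $\kappa$, no smaller factor holds for all $p$.
- For the cross-entropy loss, the factor is $\log_2p+O(\log\log p)$ for a classifier of bounded distortion. No learner achieves less than $\log_2p-O(\log\log p)$.
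- For both losses, there is also a bound that depends on the classifier only through its excess log-loss.
- For the squared loss, when the marginals and $\epsilon$ are known, we compute the optimal factor exactly for each $p\ge2$.

We also remove the factor $p$ from the existence statement of Cortes et al., for every convex loss. For label-free learners, we show that some convex losses do require a factor of order $p$.

**Related work.** Later work on MSA gives the learner more information than we do. Mansour et al. (2021) use labeled target data. Dann et al. (2025) learn a router from evaluations of the models on source data. Cortes, Mohri and Zhong (2026) combine generative models, whose loss can be measured on the samples. Zemer, Mansour and Fine (2026) replace the DC program by a convex one. Their program takes as input the risk of every predictor on every source, and their bound is an a posteriori certificate that depends on the spread of the pointwise losses.

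The closest methods use each source predictor to pseudo-label its own domain (Awasthi, Kale and Pensia, 2024; Wegel et al., 2025). Wegel et al. fit a large hypothesis class to the pseudo-labels, assuming that the class of each task contains its Bayes predictor. Our squared-loss criterion is of this kind. For its exact minimizer, a factor $4$ follows from the triangle inequality, a familiar argument in learning from several sources (Crammer, Kearns and Wortman, 2008). To our knowledge, the sharp dependence on the classifier, the cross-entropy criterion and its analysis, the exact constants and the lower bounds are new.

Multiplicative weights over domains is a standard tool in multi-distribution learning (Blum et al., 2017; Haghtalab, Jordan and Zhao, 2022). Treating the labels as an adversary constrained by the accuracies of the predictors follows Balsubramani and Freund (2015), who studied classifiers on a single domain.

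The next section fixes the scenario and the notation. All proofs are in the appendices.

## 2. Learning Scenario

The input space $\mathcal X$ is countable; in the general case, sums are replaced by integrals. The domains $D_1,\dots,D_p$, $p\ge2$, are distributions over $\mathcal X\times\mathcal Y$ with a common conditional: $D_k(x,y)=D_k(x)D(y|x)$. Unless stated otherwise, we work in one of two models:

$$
\begin{aligned}
&g\colon\mathcal X\to\mathbb R, &&\ell_g(x,y)=(g(x)-y)^2, &&\text{(R)}\\
&g\colon\mathcal X\times\mathcal Y\to[0,1], &&\ell_g(x,y)=-\log g(x,y). &&\text{(P)}
\end{aligned}
$$

In (P), $\mathcal Y$ is finite and $\sum_yg(x,y)=1$. We write $\mathcal L(D',g)=\mathbb E_{D'}[\ell_g]$. The source predictors $h_k$ have losses $\ell_k=\ell_{h_k}\le M$ and satisfy $\mathcal L(D_k,h_k)\le\epsilon$.

Let $\Delta$ be the simplex of $\mathbb R^p$, and let $D_\lambda=\sum_k\lambda_kD_k$. The learner's objective is the worst loss over target mixtures,

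$$
\mathcal R(g)=\max_{\lambda\in\Delta}\mathcal L(D_\lambda,g)=\max_{k\in[p]}\mathcal L(D_k,g).
$$

Let $D=\frac1p\sum_kD_k$; points with $D(x)=0$ are ignored. The probability that $x$ comes from domain $k$ is $Q_k(x)=D_k(x)/(pD(x))$. A *domain classifier* is an estimate $\widehat Q(x)\in\Delta$ of $Q(x)$.

We measure its error in two ways. Its *distortion* $\rho\in[1,\infty]$ is the smallest number such that

$$
Q_k(x)\widehat Q_j(x)\le\rho\,Q_j(x)\widehat Q_k(x)\qquad\text{for all }x,j,k.
$$

Thus $\log\rho$ is the largest Hilbert projective distance between $Q(x)$ and $\widehat Q(x)$. We set

$$
\kappa=\frac{1+\rho}{2\sqrt\rho}=\cosh\Big(\frac{\log\rho}2\Big).
$$

Its *excess log-loss* is

$$
\mathcal E=\mathbb E_{x\sim D}\big[\mathrm{KL}(Q(x)\,\|\,\widehat Q(x))\big].
$$

An exact classifier has $\rho=\kappa=1$ and $\mathcal E=0$. A bound involving an infinite $\rho$ or $\mathcal E$ is read as $+\infty$.

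## 3. Label-Free MSA Solution

We recall the earlier solution, then define our criterion and the algorithm that optimizes it.

### 3.1 Previous Discriminative Technique

For $z\in\Delta$, the DMSA predictor is

$$
\widehat g_z=\sum_{k=1}^p\widehat\pi_kh_k,\qquad
\widehat\pi_k(x)=\frac{z_k\widehat Q_k(x)}{\sum_jz_j\widehat Q_j(x)}.
$$

The classifier is trained on a sample $S$ of $m$ independent pairs $(x_i,k_i)$ with law $D_k(x)/p$. Given features with $\|\Phi(x,k)\|\le r$, let $\mathsf p_w[k|x]\propto e^{w\cdot\Phi(x,k)}$. Conditional Maxent with parameter $\mu>0$ returns $\widehat Q=\mathsf p_{\widehat w}$, where $\widehat w$ minimizes

$$
\widehat F(w)=\mu\|w\|^2-\frac1m\sum_{i=1}^m\log\mathsf p_w[k_i|x_i].
$$

Let $w^*$ minimize $\mathbb E[\widehat F(w)]$, let $Q^*=\mathsf p_{w^*}$, and define

$$
\mathsf d^*=\sup_{x,k}\frac{Q^*_k(x)}{Q_k(x)},\qquad
\mathsf d'^*=\sup_{x,k}\Big[\frac{Q_k(x)}{Q^*_k(x)}\Big]^2,\qquad
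\zeta=\frac{2\sqrt2\,r^2}{\mu\sqrt m}\Big[1+\sqrt{\log\tfrac1\delta}\Big].
$$

**Theorem 1 (Cortes et al., 2020, Section 4.3).** *For some $z\in\Delta$, with probability at least $1-\delta$,*

$$
\mathcal R(\widehat g_z)\le\epsilon\,p\,e^{3\zeta}\,\mathsf d^*\,\mathsf d'^*.
$$

We use this result only for comparison.

### 3.2 New Label-Free Technique

Since the loss of $\widehat g_z$ cannot be observed, we use its *disagreement* with $h_k$ on domain $k$. Fix $\eta\in(0,1]$, and let $\tau=\log(2p/\eta)$ and $c=\tau/(2\log2)$. Define

$$
\begin{aligned}
v_k(z,x)&=(\widehat g_z(x)-h_k(x))^2, &&\text{(R)}\\
v_k(z,x)&=\max_{y\in\mathcal Y}\Big[\min\Big\{\log\frac{h_k(x,y)}{\widehat g_z(x,y)},\,\tau\Big\}+c\log h_k(x,y)\Big]_+. &&\text{(P)}
\end{aligned}
$$

Neither quantity involves the true label. Both lie in $[0,B]$, with $B=4M$ in (R) and $B=\tau$ in (P). We write $V_k(z)=\mathbb E_{x\sim D_k}[v_k(z,x)]$.

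The second definition compensates for the lack of a triangle inequality for the log-loss. It takes the regret to $h_k$ on the worst label, truncates it at $\tau$, and discounts the labels that $h_k$ considers unlikely.

**Proposition 2.** *Let $z\in\Delta$ satisfy $\min_jz_j\ge e^{-\tau}$, and let $k\in[p]$. In model (R),*

$$
\sqrt{\mathcal L(D_k,\widehat g_z)}\le\sqrt\epsilon+\sqrt{V_k(z)},\tag{1}
$$

$$
\sum_jz_jV_j(z)\le\min\{\kappa^2\epsilon,\ \epsilon+2Mp\mathcal E\}.\tag{2}
$$

*In model (P),*

$$
\mathcal L(D_k,\widehat g_z)\le(1+c)\epsilon+V_k(z)+\min\{\rho\epsilon,\ 2\epsilon+3p\mathcal E\},\tag{3}
$$

$$
\sum_jz_jV_j(z)\le c\,\epsilon+\min\{\rho\epsilon,\ \epsilon+p\mathcal E\}.\tag{4}
$$

By (1) and (3), a small disagreement implies a small loss. By (2) and (4), the $z$-weighted average of the disagreements is always small. It remains to make all $p$ of them small at once.

### 3.3 Optimization Algorithm

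The algorithm, which we call UMSA (unlabeled MSA), receives $n$ independent unlabeled points $x_{1,k},\dots,x_{n,k}$ from each $D_k$, drawn independently of $\widehat Q$. Starting from $W_{0,k}=1$, it computes, for $t=1,\dots,n$ and $k\in[p]$,

$$
z_{t,k}=\frac1{1+\eta}\Big[\frac{W_{t-1,k}}{\sum_jW_{t-1,j}}+\frac\eta p\Big],\qquad
W_{t,k}=W_{t-1,k}\Big[1+\frac{\eta\,v_k(z_t,x_{t,k})}B\Big].
$$

It returns $\bar g=\frac1n\sum_t\widehat g_{z_t}$, which is again an input-dependent convex combination of the $h_k$. Every iterate satisfies $z_{t,k}\ge\eta/(2p)=e^{-\tau}$.

Given the values of $\widehat Q$ and of the $h_k$ on the sample, the running time is $O(np^2)$ in (R) and $O(np^2|\mathcal Y|)$ in (P). The algorithm does not need to know $\epsilon$, $\rho$ or $\mathcal E$.

## 4. Learning Guarantees

We first treat an arbitrary domain classifier, then specialize to conditional Maxent and compare the result with Theorem 1.

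### 4.1 General Guarantee

**Theorem 3 (UMSA).** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, in model (R),*

$$
\mathcal R(\bar g)\le(1+\eta)^2\min\big\{(1+\kappa)^2\epsilon,\ 4\epsilon+4Mp\mathcal E\big\}+\frac{32M\log(2p/\delta)}{\eta n},
$$

*and in model (P),*

$$
\mathcal R(\bar g)\le(1+\eta)^2\Big[\epsilon\log_2\frac{2p}\eta+\min\big\{(1+2\rho)\epsilon,\ 4\epsilon+4p\mathcal E\big\}\Big]+\frac{4\tau\log(2p/\delta)}{\eta n}.
$$

With an exact classifier, $O(M\log(p/\delta)/(\eta^2\epsilon))$ unlabeled points per domain therefore give a squared loss of at most $(4+O(\eta))\epsilon$ on every mixture. In (P), the bound depends on neither $M$ nor $|\mathcal Y|$, and $\eta=1/\log p$ gives the factor $\log_2p+O(\log\log p+\rho)$.

In (R), label noise is not amplified. Indeed, $\bar g$ does not depend on the labels, so the theorem also applies to the noiseless labels $\mathbb E[y|x]$. It then bounds the excess risks of $\bar g$, with $\epsilon$ replaced by the largest excess risk of a source predictor on its domain.

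### 4.2 Conditional Maxent

Let $\rho^*$ be the distortion of $Q^*$. The definitions give $\rho^*\le\mathsf d^*\sqrt{\mathsf d'^*}$. Set $\bar\rho=e^\zeta\rho^*$ and $\bar\kappa=\cosh(\frac12\log\bar\rho)$.

**Theorem 4.** *Let $\widehat Q$ be trained by conditional Maxent.*

*(a) With probability at least $1-2\delta$, the bounds of Theorem 3 hold with $\bar\rho,\bar\kappa$ in place of $\rho,\kappa$.*

*(b) For any nonnegative convex loss, there is a $z\in\Delta$, independent of $S$, such that with probability at least $1-\delta$,*

$$
\mathcal R(\widehat g_z)\le\bar\rho\,\epsilon\le\epsilon\,e^\zeta\,\mathsf d^*\sqrt{\mathsf d'^*}.
$$

*(c) For any nonnegative convex loss, the uniform $z$ satisfies $\mathcal R(\widehat g_z)\le p\bar\rho\,\epsilon$ with probability at least $1-\delta$.*

The excess log-loss is controlled by a standard result. For a convex $L$-Lipschitz loss, the expected risk of the minimizer regularized by $\mu\|w\|^2$ exceeds the risk of any $w$ by at most $\mu\|w\|^2+2L^2/(\mu m)$ (Shalev-Shwartz and Ben-David, 2014, Corollary 13.8). Here $L=2r$. Writing $\mathcal E(\mathsf p_w)$ for the excess log-loss of $\mathsf p_w$, we obtain

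$$
\mathbb E_S[\mathcal E]\le\inf_w\big\{\mathcal E(\mathsf p_w)+\mu\|w\|^2\big\}+\frac{8r^2}{\mu m}.\tag{5}
$$

### 4.3 Comparison of the Guarantees for UMSA and DMSA

Part (b) has the hypotheses of Theorem 1. It removes $p$, divides the exponent by three and replaces $\mathsf d'^*$ by its square root. This is the easier improvement: it uses the fixed-point method of Mansour et al. (2008), and its $z$ still depends on the labels. Part (c) shows that the bound of Theorem 1 already holds without optimizing $z$.

Part (a) is the main gain, since it concerns an efficient algorithm that sees no labels. Up to $(1+\eta)^2$ and the $O(1/n)$ term, the factor $p\,e^{3\zeta}\mathsf d^*\mathsf d'^*\ge p\bar\rho$ of Theorem 1 becomes

$$
(1+\bar\kappa)^2\le\min\big\{3+\bar\rho,\ 4e^{(\log\bar\rho)^2/8}\big\}\ \text{ in (R)},\qquad
\log_2\frac{2p}\eta+1+2\bar\rho\ \text{ in (P)}.
$$

In particular, a small classifier error has only a second-order effect in (R).

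Finally, $Q^*$ is positive everywhere, so $\mathsf d^*=\infty$ whenever the supports of the domains differ. Theorem 1 is then vacuous, whereas Theorem 3 and (5) still apply.

## 5. Lower Bounds

A *label-free learner* is any procedure, possibly randomized, that maps the $h_k$, $\widehat Q$, $\epsilon$, $M$ and $n$ unlabeled points per domain to a predictor $g$. The predictor need not be a combination of the $h_k$.

### 5.1 Regression Model

**Theorem 5.** *Fix $p\ge2$, $n\ge1$ and a label-free learner in model (R).*

*(a) For each $\rho\in[1,\infty)$, there is an instance with distortion $\rho$, $M=9$ and $\epsilon=\kappa^{-2}+8/(p-1)$ on which*

$$
\mathbb E[\mathcal R(g)]\ge\Big(1-\frac{9\kappa^2}{p-1}\Big)(1+\kappa)^2\epsilon.
$$

*(b) For each $s\in(0,1]$, there is an instance with $\epsilon=0$, $M=4$ and $p\mathcal E=s$ on which $\mathbb E[\mathcal R(g)]\ge p\mathcal E/3$.*

*(c) For each $\epsilon>0$, there is an instance with $\widehat Q=Q$ and $M=4$ on which $\mathbb E[\mathcal R(g)]\ge\frac18\min\{(p-1)\epsilon,\,1/n\}$.*

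Thus $(1+\kappa)^2$ is the best factor valid for all $p$, at every level of distortion. The term $Mp\mathcal E$ is necessary up to a constant. A term of order $M/n$ is also necessary if the factor is to be $o(p)$.

For a fixed $p$, the optimal factor can be computed exactly when the marginals are known. Define

$$
C_p=\begin{cases}1+\dfrac{2(p-1)}{3+\sqrt{4p+1}}&\text{if }2\le p\le6,\\[3mm]\dfrac{4p^2}{(p+2)^2}&\text{if }p\ge6.\end{cases}
$$

**Theorem 6.** *In model (R), let $\mathcal X$ be finite. Given the marginals, the $h_k$ and $\epsilon$, there is a single predictor $g$ with $\mathcal R(g)\le C_p\epsilon$ for every conditional $D(y|x)$ under which $\max_k\mathcal L(D_k,h_k)\le\epsilon$. For every $p\ge2$, no smaller constant has this property, even in expectation for a randomized $g$.*

We have $C_2=4/3$, $C_6=9/4$ and $C_p\to4$. Hence the factor $1$ of Mansour et al. (2008) cannot be reached without labels, even with two sources.

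### 5.2 Probability Model and Other Losses

**Theorem 7.** *For every label-free learner, even one that knows the marginals, there are instances with $\epsilon>0$ on which:*

*(a) $\mathbb E[\mathcal R(g)]\ge(\log_2p-O(\log\log p))\,\epsilon$, in model (P) with two labels;*

*(b) $\mathbb E[\mathcal R(g)]\ge\frac{p-1}2\,\epsilon$, for the convex loss $[\,|g(x)-y|-1]_+$.*

Part (a) matches Theorem 3, including the base of the logarithm. Part (b) matches Theorem 4(c) in its order in $p$. The price of having no labels is therefore constant for the squared loss, logarithmic in $p$ for the cross-entropy, and linear in $p$ for general convex losses.

## 6. Conclusion

We showed that MSA can be solved efficiently from unlabeled data alone, with optimal leading factors for the two standard losses. Some questions remain open. We have not determined the optimal dependence on $\rho$ in model (P), nor the exact dependence of the $O(1/n)$ terms on $p$ and $\eta$. We also do not know whether $C_p$ can be attained without knowledge of $\epsilon$.

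## Appendix A. Proofs of the Guarantees

Fix $z\in\Delta$ with positive coordinates. Omitting the argument $x$, write

$$
s=\sum_jz_jQ_j,\qquad \widehat s=\sum_jz_j\widehat Q_j,\qquad \pi_k=z_kQ_k/s.
$$

Then $D_z=pDs$ and $D_z\pi_k=z_kD_k$. For $a,b\ge0$, let

$$
\phi(a,b)=a\log\frac ab-a+b=\sup_{u\in\mathbb R}\{au-b(e^u-1)\}\ge0,\tag{6}
$$

so that $\mathrm{KL}(Q\|\widehat Q)=\sum_k\phi(Q_k,\widehat Q_k)$.

**Lemma 8.** *The following hold, with $\rho<\infty$ in (ii) and (iii).*

*(i) $\mathbb E_{D_z}[\sum_k\pi_k\ell_k]\le\epsilon$.*

*(ii) $\pi_k\widehat\pi_j\le\rho\,\pi_j\widehat\pi_k$ and $\widehat\pi_j\le\rho\,\pi_j$ for all $j,k$. The vectors $\pi$ and $\widehat\pi$ have the same support.*

*(iii) On that support, $R_k=\widehat\pi_k/\pi_k$ satisfies $\sum_k\pi_k(R_k-1)^2\le\kappa^2-1$.*

*(iv) $\mathbb E_{D_z}[\mathrm{KL}(\pi\|\widehat\pi)]\le p\mathcal E$.*

**Proof.** (i) Since the conditional is common, the expectation equals $\sum_kz_k\mathcal L(D_k,h_k)$.

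(ii) Multiply the inequality defining $\rho$ by $z_jz_k/(s\widehat s)$. Summing the result over $k$ gives $\widehat\pi_j\le\rho\pi_j$, and summing it over $j$ gives $\pi_k\le\rho\widehat\pi_k$.

(iii) This is a form of Kantorovich's inequality. With $a=\min_kR_k$, part (ii) gives $(R_k-a)(\rho a-R_k)\ge0$. Since $\sum_k\pi_kR_k=1$, averaging yields

$$
\sum_k\pi_kR_k^2\le(1+\rho)a-\rho a^2\le\frac{(1+\rho)^2}{4\rho}=\kappa^2.
$$

(iv) Expanding the logarithms,

$$
s\,\mathrm{KL}(\pi\|\widehat\pi)=\sum_kz_k\phi(Q_k,\widehat Q_k)-\phi(s,\widehat s)\le\mathrm{KL}(Q\|\widehat Q).
$$

Multiply by $pD(x)$ and sum over $x$. ∎

### A.1 Proof of Proposition 2

Write $g=\widehat g_z$. Inequality (1) is the triangle inequality in $L^2(D_k)$.

*Proof of (2).* Let $\bar h=\sum_k\pi_kh_k$ and $\sigma^2=\sum_k\pi_k(h_k-\bar h)^2$. For every $y$ we have $\sigma^2\le\sum_k\pi_k(h_k-y)^2$, so Lemma 8(i) gives $\mathbb E_{D_z}[\sigma^2]\le\epsilon$. Moreover,

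$$
\sum_kz_kV_k(z)=\mathbb E_{D_z}\Big[\sum_k\pi_k(g-h_k)^2\Big]=\mathbb E_{D_z}\big[\sigma^2+(g-\bar h)^2\big].
$$

If $\rho<\infty$, then $g-\bar h=\sum_k\pi_k(R_k-1)(h_k-\bar h)$. Cauchy–Schwarz and Lemma 8(iii) give $(g-\bar h)^2\le(\kappa^2-1)\sigma^2$, which proves the first bound.

The values $h_k(x)$ lie within $\sqrt M$ of a common point. Pinsker's inequality therefore gives

$$
(g-\bar h)^2\le M\|\pi-\widehat\pi\|_1^2\le2M\,\mathrm{KL}(\pi\|\widehat\pi).
$$

The second bound follows from Lemma 8(iv).

*Proof of (4).* We claim that, for every $(x,y)$,

$$
v_k(z,x)\le c\,\ell_k(x,y)+\ell_g(x,y).\tag{7}
$$

Consider the term of index $y'$ in the maximum defining $v_k$. If $y'=y$, it is at most $\ell_g(x,y)$, because $h_k\le1$. If $y'\ne y$, then $h_k(x,y)h_k(x,y')\le1/4$, and so

$$
\tau+c\log h_k(x,y')\le\tau-2c\log2+c\,\ell_k(x,y)=c\,\ell_k(x,y).
$$

This proves (7). Taking expectations, $\sum_kz_kV_k(z)\le c\epsilon+\mathcal L(D_z,g)$.

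By convexity and Lemma 8(ii), $\ell_g\le\sum_j\widehat\pi_j\ell_j\le\rho\sum_j\pi_j\ell_j$. By Jensen's inequality, we also have

$$
\ell_g\le-\sum_{j:\pi_j>0}\pi_j\log\frac{\widehat\pi_jh_j}{\pi_j}=\sum_j\pi_j\ell_j+\mathrm{KL}(\pi\|\widehat\pi).
$$

Lemma 8(i) and (iv) now give $\mathcal L(D_z,g)\le\min\{\rho\epsilon,\epsilon+p\mathcal E\}$.

*Proof of (3).* Let $u=[\ell_g-\ell_k-\tau]_+$ be the part of the regret removed by the truncation. Then

$$
\ell_g=\ell_k+\min\{\ell_g-\ell_k,\tau\}+u\le(1+c)\ell_k+v_k+u.
$$

It remains to bound $\mathbb E_{D_k}[u]$, which we do in two ways. Both use $g\ge\widehat\pi_kh_k$.

First, if $u>0$, then $g<e^{-\tau}h_k$, so $\widehat\pi_k<e^{-\tau}\le z_k$. By Lemma 8(ii),

$$
\pi_ku\le\pi_k\ell_g\le\sum_j\pi_k\widehat\pi_j\ell_j\le\rho\,\widehat\pi_k\sum_j\pi_j\ell_j\le\rho z_k\sum_j\pi_j\ell_j.
$$

The inequality between the extreme terms also holds when $u=0$. Taking expectations under $D_z$ and dividing by $z_k$ gives $\mathbb E_{D_k}[u]\le\rho\epsilon$.

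Second, since $e^{-\tau}h_k\le1$ and $g\le1$,

$$
e^u-1=\Big[\frac{e^{-\tau}h_k}g-1\Big]_+\le\frac{e^{-\tau}h_k}g(1-g)\le\frac{z_kh_k}g(1-g).
$$

Since $z_k\widehat Q_kh_k\le\widehat sg$, it follows that

$$
\widehat Q_k(e^u-1)\le\widehat s\,(1-g)=\sum_jz_j\widehat Q_j(1-h_j).
$$

Evaluating the supremum in (6) at $-\log2$ shows that $\widehat Q_j\le2Q_j+2\phi(Q_j,\widehat Q_j)$. Also, $1-h_j\le\min\{1,\ell_j\}$. Using (6) once more,

$$
Q_ku\le\phi(Q_k,\widehat Q_k)+\widehat Q_k(e^u-1)\le2\sum_jz_jQ_j\ell_j+3\,\mathrm{KL}(Q\|\widehat Q).
$$

Multiplying by $pD(x,y)$ and summing gives $\mathbb E_{D_k}[u]\le2\epsilon+3p\mathcal E$. ∎

### A.2 Proof of Theorem 3

Let $\beta$ be the right-hand side of (2) or (4), according to the model, and let $\Gamma=\log(2p/\delta)/(\eta n)$. Write $W_t=\sum_kW_{t,k}$, and let $\mathbb E_t$ denote expectation given the rounds before $t$. Those rounds determine $z_t$.

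Since $W_{t-1,k}/W_{t-1}\le(1+\eta)z_{t,k}$, Proposition 2 gives

$$
\mathbb E_t[W_t]\le W_{t-1}\,e^{\eta(1+\eta)\beta/B}.
$$

We have $W_0=p$. By Markov's inequality, with probability at least $1-\delta/2$,

$$
\log W_n\le n\eta(1+\eta)\beta/B+\log(2p/\delta).\tag{8}
$$

For $a\in[0,1]$, convexity gives $1/(1+\eta a)\le1-\eta a/(1+\eta)$. Hence, for each $k$,

$$
W_{t,k}^{-1}\exp\Big(\frac\eta{(1+\eta)B}\sum_{i\le t}V_k(z_i)\Big)
$$

is a nonnegative supermartingale starting at $1$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$, for all $k$,

$$
\frac\eta{(1+\eta)B}\sum_{t\le n}V_k(z_t)\le\log W_{n,k}+\log(2p/\delta).\tag{9}
$$

Combining (8) and (9) with $W_{n,k}\le W_n$ and $\eta\le1$, we obtain

$$
\bar V_k:=\frac1n\sum_tV_k(z_t)\le(1+\eta)^2\beta+4B\Gamma.\tag{10}
$$

In (P), average (3) over $t$ and use the convexity of the loss. The claim follows from (10) and $2c=\log_2(2p/\eta)$.

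In (R), inequality (1), the triangle inequality and the concavity of the square root give $\mathcal L(D_k,\bar g)\le(\sqrt\epsilon+\bar V_k^{1/2})^2$. The increasing function $a\mapsto(\sqrt\epsilon+\sqrt a)^2$ has derivative at most $2$ for $a\ge\epsilon$, and $\beta\ge\epsilon$. Therefore

$$
\mathcal L(D_k,\bar g)\le(1+\eta)^2(\sqrt\epsilon+\sqrt\beta)^2+32M\Gamma.
$$

Finally, $(\sqrt\epsilon+\sqrt\beta)^2$ is at most $(1+\kappa)^2\epsilon$, and also at most $2\epsilon+2\beta\le4\epsilon+4Mp\mathcal E$. ∎

### A.3 Proof of Theorem 4

We first bound $\|\widehat w-w^*\|$, as in the Maxent analysis of Cortes et al. (2020). Strong convexity gives $\|\widehat w-w^*\|\le\|\nabla\widehat F(w^*)\|/(2\mu)$.

The vector $\nabla\widehat F(w^*)$ is the deviation from its mean of an average of $m$ i.i.d. vectors of norm at most $2r$. Its expected norm is thus at most $2r/\sqrt m$, and changing one sample point moves it by at most $4r/m$. By McDiarmid's inequality, with probability at least $1-\delta$,

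$$
2r\|\widehat w-w^*\|\le\frac{2r^2}{\mu\sqrt m}\Big[1+\sqrt{2\log\tfrac1\delta}\Big]\le\zeta.
$$

On this event, for all $x,j,k$,

$$
\log\frac{\widehat Q_jQ^*_k}{Q^*_j\widehat Q_k}=(\widehat w-w^*)\cdot(\Phi(x,j)-\Phi(x,k))\le\zeta.\tag{11}
$$

Hence $\rho\le\bar\rho$, and (a) follows from Theorem 3.

For (c), convexity and Lemma 8(i)–(ii) give $\mathcal L(D_z,\widehat g_z)\le\rho\epsilon$. For the uniform $z$ we have $D_k\le pD_z$, which proves the claim.

For (b), assume $\rho^*<\infty$, and let

$$
\pi_j^*=\frac{z_jQ_j^*}{\sum_iz_iQ_i^*},\qquad G_k(z)=\mathbb E_{D_k}\Big[\sum_j\pi^*_j\ell_j\Big].
$$

Since $Q^*>0$ and $\ell_j\le M$, the map $G$ is continuous on $\Delta$. Lemma 8(i)–(ii), applied to $Q^*$, gives $z\cdot G(z)\le\rho^*\epsilon$ for positive $z$, and hence on all of $\Delta$.

By Brouwer's theorem, the map sending $z$ to the Euclidean projection of $z+G(z)$ onto $\Delta$ has a fixed point $z$. At that point $G(z)\cdot(z'-z)\le0$ for all $z'\in\Delta$, so $G_k(z)\le\rho^*\epsilon$ for every $k$. By (11), $\widehat\pi_j\le e^\zeta\pi^*_j$. Convexity then gives $\mathcal L(D_k,\widehat g_z)\le e^\zeta G_k(z)\le\bar\rho\epsilon$. ∎

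## Appendix B. Proofs for Section 5

Most of the constructions use the complete graph on $[p]$. At a point attached to the edge $\{j,k\}$, $j<k$, we set $h_j=1$, $h_k=-1$ and $\widehat Q_j=\widehat Q_k=1/2$. The other predictors vanish there.

Domain $k$ may also have a *private point* $o_k$. At that point all predictors vanish, $\widehat Q_k=1$, and the label is $0$ unless stated otherwise. We repeatedly use

$$
(g-\alpha)^2+(g+\alpha)^2\ge2\alpha^2.\tag{12}
$$

In each case, a lower bound on an average over a family of instances implies the same bound for one of them.

### B.1 Proof of Theorem 5

(a) Let $\theta=(\rho-1)/(\rho+1)$ and $\sigma=\sqrt{1-\theta^2}=1/\kappa$. Attach $J=2n$ pairs of points to each edge. Let $\xi\colon\mathcal X\to\{\pm1\}$ take opposite values within each pair, chosen uniformly and independently across pairs. For $x$ attached to an edge containing $k$, set

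$$
D_k(x)=\frac{1+\theta\,\xi(x)h_k(x)}{2J(p-1)}.
$$

The distortion is $(1+\theta)/(1-\theta)=\rho$. For $i\in[p]$, let the labeling $f_i$ equal $(1+\sigma)h_i$ on the edges containing $i$, and $\theta\xi$ elsewhere. All labels lie in $[-2,2]$, so we may take $M=9$.

Under $f_i$, the loss of $h_i$ on $D_i$ is $\sigma^2$. For $j\ne i$, each edge containing $j$ has mass $1/(p-1)$ under $D_j$. The loss of $h_j$ is $(2+\sigma)^2$ on the edge $\{i,j\}$. On each other such edge, its average loss is

$$
\tfrac{1+\theta}2(1-\theta)^2+\tfrac{1-\theta}2(1+\theta)^2=\sigma^2.
$$

All source losses are therefore at most $\epsilon=\sigma^2+8/(p-1)$.

The learner's input does not depend on $i$. Of the $Jp(p-1)$ points, at most $2np$ lie in pairs hit by the sample. Each pair has a total mass independent of $\xi$, so, given the sample, the signs of the other pairs remain uniform. Each of their points has expected mass $1/(2J(p-1))$ under both domains of its edge.

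By (12), the expected loss on $D_i$ under $f_i$, averaged over $i$ and $\xi$, is at least

$$
\frac1p\cdot\frac{Jp(p-1)-2np}{2J(p-1)}\cdot2(1+\sigma)^2
=\frac{1-\frac1{p-1}}{1+\frac{8\kappa^2}{p-1}}\,(1+\kappa)^2\epsilon.
$$

The last fraction is at least $1-9\kappa^2/(p-1)$.

(b) Let $q=s/(2\log2)<1$. Attach $J=4n$ pairs to the single edge $\{1,2\}$, with $\xi$ as above, and label these points by $\xi$. For $k=1,2$, set $D_k(x)=q(1+\xi(x)h_k(x))/(2J)$ on them. All remaining mass of all domains is on the private points.

Each $h_k$ is exact on its domain, and $\mathcal E=(2q/p)\log2=s/p$. At least $2J-4n=J$ points lie in pairs missed by the sample. Each has mass $q/(2J)$ under $(D_1+D_2)/2$ and expected loss at least $1$. The expected loss on that mixture is thus at least $q/2\ge s/3$.

(c) Use one point per edge, and let $q=\frac14\min\{\epsilon,\frac1{n(p-1)}\}$. In instance $i$, each edge $\{i,j\}$ has mass $q$ under both $D_i$ and $D_j$, and is labeled by $h_i$. The remaining mass is on the private points. The classifier is exact, and all source losses are at most $4q\le\epsilon$.

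With probability at least $1-2n(p-1)q\ge1/2$, the sample contains only private points. Given this event, the law of $g$ does not depend on $i$. By (12), its loss on $D_i$ in instance $i$, averaged over $i$, is then at least $\frac1p\binom p2\,2q=(p-1)q$. The expected loss is therefore at least $(p-1)q/2$. ∎

### B.2 Proof of Theorem 6

For $p\le6$, let $a=1$ and $b=2/(3+\sqrt{4p+1})$, so that $(p-2)b^2+3b=1$. For $p\ge6$, let $a=2(p^2-p+2)/(p+2)^2$ and $b=2/(p+2)$. In both cases, direct substitution gives

$$
a\ge1>b>0,\qquad a+(p-1)b=C_p,\qquad(a-b)\,bp=(1-2b)\,C_p.\tag{13}
$$

**Lemma 9.** *For all reals $f_1,\dots,f_p$, there is a $g\in[\min_kf_k,\max_kf_k]$ such that, for all $j\in[p]$ and $h\in\mathbb R$,*

$$
(g-f_j)^2\le a(h-f_j)^2+b\sum_{k\ne j}(h-f_k)^2.
$$

**Proof.** By translation, assume $\sum_kf_k=0$. Let $u=\max_kf_k\ge0$, $v=-\min_kf_k\ge0$ and $T=\sum_kf_k^2\ge u^2+v^2$. The right-hand side equals

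$$
(a-b)(h-f_j)^2+bph^2+bT.
$$

By (13), its minimum over $h$ is $(1-2b)f_j^2+bT$.

Take $g=b(u-v)\in[-v,u]$. Since $(f_j-u)(f_j+v)\le0$,

$$
(g-f_j)^2-(1-2b)f_j^2=b^2(u-v)^2+2b\big(f_j^2-(u-v)f_j\big)\le b(u-v)^2+2buv\le bT.\qquad∎
$$

*Upper bound.* Represent a conditional by $\nu=(f,s)$, where $f(x)=\mathbb E[y|x]$ and $s(x)=\mathbb E[y^2|x]$. The loss on domain $k$ is

$$
L_k(g,\nu)=\sum_xD_k(x)\big[(g-f)^2+(s-f^2)\big](x),
$$

which is convex in $g$ and affine in $\nu$.

Let $K$ be the set of all $\nu$ with $s\ge f^2$ and $\max_kL_k(h_k,\nu)\le\epsilon$. It is convex and compact, and we may assume that it is nonempty. Restrict $g$ to a cube $[-A,A]^{\mathcal X}$ containing every $f$ that occurs in $K$. Two applications of the minimax theorem give

$$
\min_g\max_k\max_{\nu\in K}L_k(g,\nu)
=\max_{\lambda\in\Delta}\min_g\sum_k\lambda_k\max_{\nu\in K}L_k(g,\nu)
=\max_{\lambda\in\Delta}\ \max_{\nu_1,\dots,\nu_p\in K}\ \min_g\sum_k\lambda_kL_k(g,\nu_k).
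$$

Fix $\nu_k=(f_k,s_k)\in K$ for $k\in[p]$, and define $g(x)$ by applying Lemma 9 to $f_1(x),\dots,f_p(x)$. Take $h=h_j(x)$ in the lemma. Since $a\ge1$ and $s_k\ge f_k^2$, for every $j$,

$$
L_j(g,\nu_j)\le aL_j(h_j,\nu_j)+b\sum_{k\ne j}L_j(h_j,\nu_k)\le C_p\epsilon.
$$

The minimax value is therefore at most $C_p\epsilon$.

*Lower bound.* Use one point per edge. Let $D_k$ put mass $1/2$ on $o_k$ and spread the rest uniformly over the edges containing $k$. Let $\alpha=1/b-1$ if $p\le6$, and $\alpha=2p/(p-2)$ if $p\ge6$. Define $\epsilon$ and $\gamma$ by

$$
2\epsilon=\frac{(\alpha+1)^2+p-2}{p-1},\qquad
\gamma^2=2\epsilon-(\alpha-1)^2=\frac{\alpha\,(2p-(p-2)\alpha)}{p-1}.
$$

The last expression is zero for $p\ge6$. It is nonnegative for $p\le6$, since then $\alpha\le3$.

The labeling $f_{i,\pm}$ equals $\alpha h_i$ on all edges, $\pm\gamma$ at $o_i$, and $0$ at the other private points. Under each such labeling, every source loss equals $\epsilon$. By (12), the loss of any $g$ on $D_i$ under $f_{i,\pm}$, averaged over $i$ and the sign, is at least $(\alpha^2+\gamma^2)/2$.

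For $p\ge6$, the ratio of this quantity to $\epsilon$ is $\alpha^2/(\alpha-1)^2=C_p$. For $p\le6$, it is

$$
1+\frac{(p-1)(2\alpha-1)}{(\alpha+1)^2+p-2}=1+\frac{(p-1)\,b\,(2-3b)}{1+(p-2)b^2}=1+(p-1)b=C_p.\qquad∎
$$

### B.3 Proof of Theorem 7

(a) Let $s=(1+\log p)(\log p)/(p-1)$, with $p$ large enough that $s\log p<1$. For each ordered pair $k\ne j$, create a point $x_{kj}$ with

$$
D_k(x_{kj})=\frac s{p-1},\qquad D_j(x_{kj})=\frac{1-s}{p-1},
$$

and with no mass under the other domains. Let $\mathcal Y=\{0,1\}$ and $h_j(x_{kj},1)=1/p$. All other predictors are uniform at $x_{kj}$.

The labeling $f_0$ is identically $0$. For $i\in[p]$, the labeling $f_i$ is $1$ at the points $x_{ij}$, $j\ne i$, and $0$ elsewhere. Under each of these labelings, at most one point at which $h_j$ predicts $1/p$ has label $1$. Hence

$$
\mathcal L(D_j,h_j)\le s\log2+\log\frac p{p-1}+\frac{\log p}{p-1}\le s\Big(\log2+\frac1{\log p}\Big)=:\epsilon.
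$$

The law of $g$ is the same under all the labelings. Let $t$ be the average of $\mathbb E[g(x,1)]$ over all points. The uniform mixture of the domains is uniform on the points, so under $f_0$ the expected loss on it is at least $t$. By Jensen's inequality, the expected loss on $D_i$ under $f_i$, averaged over $i$, is at least $s\log(1/t)$.

Distinguishing the cases $t\ge s\log p$ and $t<s\log p$, we find a labeling for which

$$
\mathbb E[\mathcal R(g)]\ge s\min\Big\{\log p,\ \log\frac1{s\log p}\Big\}=s\big(\log p-O(\log\log p)\big).
$$

Dividing by $\epsilon$ proves the claim.

(b) Use one point per edge, let $D_k$ be uniform on the edges containing $k$, and let $f_i=2h_i$. Under $f_i$, the predictor $h_i$ has zero loss on $D_i$. For $j\ne i$, the predictor $h_j$ has loss $2$ on the edge $\{i,j\}$ and zero loss on the other edges containing $j$. Thus $\epsilon=2/(p-1)$.

For any prediction, the losses against the labels $2$ and $-2$ sum to at least $2$. The loss of $g$ on $D_i$ under $f_i$, averaged over $i$, is therefore at least $1=(p-1)\epsilon/2$. ∎
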